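# Safe Bayesian Optimization with Rough Gaussian Processes: A Smoothness Threshold, and the Exponent 7/13 in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe optimizer must decide at some point that expanding its safe region is no longer worthwhile. We study the cost of this decision when the utility and one safety function are drawn from known, independent Gaussian process priors on $[0,1]^d$. Regret is averaged over the priors and measured against the best point of the safe component containing the seed. The probability of any unsafe query in $T$ rounds must be at most $T^{-b}$, for a fixed $b\ge1/2$.

We prove that a Matérn safety prior of smoothness $1<\nu<2$ forces regret $\Omega(T^{1/2+\eta})$ for some $\eta>0$, in every dimension, even if the utility is analytic. The threshold is sharp: a new stagewise algorithm, AnchorOpt, has regret $\tilde O(\sqrt T)$ when both priors have smoothness at least 2. For the Matérn-3/2 safety prior in dimension one, with a utility at least as smooth, the optimal regret is $T^{7/13}$ up to logarithmic factors.

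## 1. Introduction

In safe Bayesian optimization, a learner maximizes an unknown utility while every query must satisfy an unknown constraint. It starts from a safe seed and certifies new decisions from noisy observations. StageOpt (Sui et al., 2018) first expands the certified region and then optimizes inside it.

This design raises the question of when expansion should stop. The analysis of StageOpt stops at a user-chosen accuracy $\epsilon$ and competes only with points reachable at that accuracy. Its synthetic experiments stop when the region reaches a plateau, and its clinical study relies on physicians to judge that the region is complete. But a place where expansion stalls may be either a dead end or a narrow pass to much better decisions. Testing it is expensive, and so is ignoring it.

We study this tradeoff for functions sampled from Gaussian processes (GPs), the model behind those synthetic experiments. The experiments use a Matérn kernel with $\nu=1.2$ on a grid. We show that on the continuous domain, kernels this rough change the optimal regret exponent.

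**Our contributions.** We consider one constraint, known priors, expected regret, and violation probability $T^{-b}$ with $b\ge1/2$.

- For Matérn safety priors with $1<\nu<2$, in any dimension, every safe algorithm has regret polynomially larger than $\sqrt T$ (Theorem 1).
- For $d=1$, $\nu=3/2$ and utility smoothness at least $3/2$, the optimal regret is $\tilde\Theta(T^{7/13})$ (Theorem 2).
- When both priors have smoothness at least 2, including the endpoint, regret $\tilde O(\sqrt T)$ is attainable in every dimension (Theorem 3).

Both upper bounds come from one stagewise algorithm whose first stage ignores the utility. Its second stage must keep moving the boundary: freezing the safe region after a utility-blind stage costs $\Omega(T^{2/3})$ (Proposition 1).

## 2. Related Work

SafeOpt (Sui et al., 2015), StageOpt and GoOSE (Turchetta et al., 2019) assume a bounded norm in a reproducing kernel Hilbert space (RKHS) and compete with an $\epsilon$-reachable set. Prajapat et al. (2024) remove the dependence on discretization size from such guarantees. Bottero et al. (2024) give an information-theoretic method, also for an $\epsilon$-dependent benchmark. Losalka and Scarlett (2023) obtain regret bounds under monotonicity.

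The closest model to ours is that of Amani et al. (2020), who analyze a two-phase algorithm under GP priors. They use a finite decision set, a fixed safety margin and a seed set that is rich in feature space. We use a continuous domain, a single seed and a benchmark with no margin.

Without constraints, Srinivas et al. (2010) bound regret through information gain. Scarlett (2018) obtains rates near $\sqrt T$ in dimension one. Iwazaki (2025) and Takeno and Iwazaki (2026) obtain such rates with high probability for sufficiently smooth kernels in any dimension. The preprint *Posterior-Width UCB* (2026) bounds expected regret for smooth kernels by counting cells of near-optimal points. We know of no earlier result showing that safety raises the Bayesian regret exponent above $1/2$.

We borrow several tools. Sampling certified points until their intervals are narrow is the SafeOpt principle, and our connectedness argument for it resembles that of Prajapat et al. Moving an optimistic action toward a known safe one comes from safe linear bandits (Pacchiano et al., 2021; Hutchinson et al., 2024). Information gain on small cells appears in Janz et al. (2020) and Iwazaki (2025). From probability we use local nondeterminism (Pitt, 1978) and the persistence exponent $1/4$ of integrated Brownian motion (Sinai, 1992; Isozaki and Watanabe, 1994).

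## 3. Problem Statement

Let $D=[0,1]^d$, with the maximum norm $|\cdot|$. The utility is $f:D\to\mathbb R$. A point $x$ is safe if $g(x)\ge0$.

**Regularity assumptions.** The functions $f$ and $g$ are independent GPs with known constant means and known isotropic Matérn kernels. Their smoothness parameters are $\nu_f>1$ and $\nu>1$, so both are continuously differentiable. Smoothness $\infty$ denotes the squared exponential kernel. Amplitudes and length scales are arbitrary. We write $P_0$ for probability under this prior.

**Feedback model.** In round $t\le T$, the learner chooses $x_t\in D$ and observes $f(x_t)$ and $g(x_t)$, each with independent $N(0,\sigma^2)$ noise, where $\sigma>0$. The learner knows $T$ and may randomize.

**Safe optimization.** A seed $x_0\in D$ and a constant $m_0>0$ are given. We write $P=P_0(\,\cdot\mid g(x_0)\ge m_0)$, with expectation $E$. Let $\mathcal C$ be the connected component of $\{g\ge0\}$ containing $x_0$. It contains every $\epsilon$-reachable set of Sui et al. (2018) started from $x_0$. Define
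$$f^*=\max_{\mathcal C}f,\qquad R_T=\sum_{t\le T}\big(f^*-f(x_t)\big)_+ .$$
The positive part gives no credit for exceeding the benchmark outside $\mathcal C$.

Fix $b\ge1/2$ and put $\delta=T^{-b}$. An algorithm is *admissible* if $P(g(x_t)\ge0\text{ for all }t\le T)\ge1-\delta$. Let $R_T^*$ be the infimum of $ER_T$ over admissible algorithms.

Throughout, $T$ is sufficiently large and $L=\log T$. Constants $c,C>0$ depend only on the fixed problem parameters, and $\tilde O$ and $\tilde\Theta$ also hide powers of $L$.

## 4. Algorithm

**Overview.** AnchorOpt covers the safe component with dyadic cubes of varying size. Each cube has an *anchor*, a nearby point so safe that its segment to any safe point of the cube is safe. Stage One builds the cover. Stage Two approaches promising points along these segments.

The input is a resolution $a\in[T^{-1/2},T^{-1/4}]$. Set
$$\bar\nu=\min(2,\nu,\nu_f),\quad \alpha=\bar\nu-\tfrac1L,\quad K=L^3,\quad \varepsilon_k=K2^{-k\alpha},\quad q=\Big\lceil\tfrac6{\alpha-1}\Big\rceil,\quad\lambda=2^{-q-2}.$$
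Let $\bar k$ be the least $k$ with $\varepsilon_k\le a$.

For $\varphi\in\{f,g\}$, let $\mu_t^\varphi$ and $\sigma_t^\varphi$ be the usual GP posterior mean and standard deviation before round $t$, computed under $P_0$. The confidence interval is $\mu_t^\varphi\pm(L\sigma_t^\varphi+1/T)$. Its upper endpoint is $u_t^\varphi$ and its width is $w_t^\varphi$. Put $w_t=\max(w_t^f,w_t^g)$.

Let $\ell_t(x)$ be the maximum of $m_0-K|x-x_0|$ and all lower endpoints for $g(x)$ up to round $t$. The certified set is $S_t=\{\ell_t\ge0\}$.

**Stage One: Safe region expansion.** A level-$k$ cube $Q$ is a closed dyadic cube of side $2^{-k}$. Let $Q^+$ be its closed $2^{-k}$-neighborhood in $D$. An anchor of $Q$ is a point $z\in Q^+$ with $\ell_t(z)\ge10\varepsilon_k$. We use two routines.

*Flood$(Q)$, for $Q$ of level $k$.* While some $x\in Q^+\cap S_t$ has $w_t^g(x)>\lambda\varepsilon_k$, query such a point of largest width.

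*Climb$(Q)$, for $Q$ with an anchor.*

1. Flood $Q$ and record an anchor $z_Q$.
2. Flood the parent of $Q$. If the parent now has an anchor, record one, replace $Q$ by the parent, and repeat this step.
3. If $Q$ has level at most $\bar k$, *list* it with $z_Q$, unless it is already listed. If its level exceeds $\bar k$, *discard* it.

**Stage Two: Utility optimization.** For a listed level-$k$ cube $Q$ and $x\in Q$, write $y_s=x+s(z_Q-x)$. Call $(Q,x)$ a *candidate* if
$$\ell_t(y_s)\ge0\ \text{ for all }s\in[\tfrac12,1],\qquad u_t^g(y_s)\ge s\varepsilon_k\ \text{ for all }s\in[0,1].$$

> **Algorithm 1: AnchorOpt**
>
> 1. Take the least $k$ with $10\varepsilon_k\le m_0$. Climb from a level-$k$ cube containing $x_0$.
> 2. Process each listed cube $Q$ once, including cubes listed along the way. If $Q$ has level $k$, climb from every level-$(k+q)$ cube that meets $Q$ and has an anchor.
> 3. In each remaining round:
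>    - choose a candidate $(Q,\tilde x)$ maximizing $u_t^f(\tilde x)$;
>    - let $s\in[0,\frac12]$ be least such that the segment $[y_s,z_Q]$ lies in $S_t$;
>    - query whichever of $y_s$ and $y_{2s}$ has larger $w_t$.

The run ends after $T$ queries. If an instruction cannot be carried out, the algorithm queries $x_0$ from then on.

**Comparison between StageOpt and AnchorOpt.** StageOpt refines all expanders to one accuracy. AnchorOpt uses small cubes only near points where $g$ is close to zero and cannot be increased much locally. The rest of the boundary is refined in Stage Two, where the utility calls for it.

## 5. Theoretical Results

All results assume the model of Section 3. Proofs are in Appendix A.

**Theorem 1.** *Let $d\ge1$ and $1<\nu<2$. There is $\eta>0$ such that $R_T^*\ge cT^{1/2+\eta}$.*

With probability of order $\varepsilon$, the best region lies behind a pass where the safety margin is at most $\varepsilon$. Crossing takes about $\varepsilon^{-2}$ queries, and jumping over is too risky. When $\nu<2$, each dyadic length scale beyond the pass has a fresh chance to block it. Dead ends that look like passes therefore outnumber true passes by a polynomial factor, and the learner must pay for them too.

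**Theorem 2.** *Let $d=1$, $\nu=3/2$ and $\nu_f\ge3/2$. Then $R_T^*=\tilde\Theta(T^{7/13})$. AnchorOpt with $a=T^{-6/13}$ is admissible and attains this rate.*

Here the polynomial factor is $\varepsilon^{-1/6}$. Investigating all apparent passes of height $\varepsilon$ costs about $\varepsilon\cdot\varepsilon^{-1/6}\cdot\varepsilon^{-2}=\varepsilon^{-7/6}$. Ignoring them costs about $T\varepsilon$. The two costs balance at $\varepsilon=T^{-6/13}$.

**Theorem 3.** *Let $d\ge1$ and $\theta=d(2/\bar\nu-1)$. AnchorOpt with $a=T^{-1/2}$ is admissible and satisfies $ER_T=\tilde O(T^{(1+\theta)/2})$.*

**Corollary 1.** *For every $d\ge1$, $\nu_f\ge2$ and $\nu>1$, we have $R_T^*=\tilde O(\sqrt T)$ if and only if $\nu\ge2$.*

Call a two-stage algorithm *frozen* if it has the following form. Its first stage ignores utility data, stops at a possibly random time $T_0$, and returns a set $\hat S$ that is entirely safe with probability at least $1-\delta$. Its second stage queries only in $\hat S$.

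**Proposition 1.** *Every frozen algorithm has $ER_T\ge cT^{2/3}$.*

**Discussion.** In the setting of Theorem 2, a utility-blind expansion stage is compatible with the best rate of any algorithm, interleaved or not. Freezing its output is not. The lower bounds of Theorems 1 and 2 come from rare landscapes, so they concern expected regret at polynomially small risk. We make no such claim for a fixed violation probability.

## 6. Conclusion & Discussion

For Matérn safety priors with $1<\nu<2$, deciding whether expansion is finished has a polynomial cost in Bayesian regret. That cost disappears at $\nu=2$ when the utility is at least as smooth.

We determined the exact exponent in the rough range only for $d=1$ and $\nu=3/2$. The other cases appear to require persistence estimates for non-Markov fields and remain open. Our constants and logarithmic factors grow with $d$, and we have not addressed computational efficiency or run experiments.

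## Appendix A. Proofs

**Note.** We have $P\le CP_0$. We use Dudley's and Borell's inequalities (Adler and Taylor, 2007), and the Cameron–Martin and support theorems (Bogachev, 1998). Our priors have full support in $C^1(D)$, because their RKHSs are dense there.

The Matérn-$\nu$ RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. A smooth bump of height 1 and radius $r\le1$ therefore has norm at most $Cr^{-\nu}$. Testing the prediction error against such a bump gives
$$\operatorname{Var}\big(g(x)\mid g(y):|y-x|\ge r\big)\ge cr^{2\nu}.\tag{1}$$
Constants also belong to the Matérn RKHS on $D$. Hence, under $P_0$,
$$g=g^\perp+\xi,\quad\text{with $\xi$ a nondegenerate scalar Gaussian independent of }g^\perp.\tag{2}$$

### A.1 Gaussian tools

Suppose a law $\mathbb Q'$ is obtained from $\mathbb Q$ by shifting a Gaussian prior and, predictably, the means of Gaussian observations. Suppose the squared RKHS norm of the prior shift, plus the sum of the squared standardized observation shifts, is always at most $M^2$. Then every event $B$ satisfies
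$$\mathbb Q'(B)\le e^{M^2/2+3M\sqrt L}\,\mathbb Q(B)+T^{-4},\qquad \mathbb Q'(B)\le e^{M^2/2}\sqrt{\mathbb Q(B)}.\tag{3}$$
Indeed, under $\mathbb Q'$ the log likelihood ratio is at most $M^2/2$ plus an $M$-sub-Gaussian variable. This gives the first bound. The second is Cauchy–Schwarz.

**Lemma 1 (near-maxima).** *Let $\varphi$ be a GP on $[0,1]$ with one of our kernels, let $A\subseteq[0,1]$ be compact and nonempty, and let $\zeta>0$. Divide $[0,1]$ by a grid of spacing $\rho\in[1/T,1]$. The expected number of grid intervals containing some $x\in A$ with $\varphi(x)\ge\max_A\varphi-\zeta$ is at most $C(1+r/\rho)$, where $r=L\sqrt\zeta$. For a Matérn-$\nu$ kernel one may instead take $r=(L^2\zeta)^{1/\nu}$.*

*Proof.* Assume $r+\rho\le1$, since the claim is otherwise trivial. For each interval $I$ there is $\psi$ of norm at most $1/L$ with $\min_I\psi-\psi(x)>\zeta$ whenever $\operatorname{dist}(x,I)>r+\rho$.

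For the first value of $r$, take the kernel centered at the midpoint of $I$ and scale it to norm $1/L$. This works because the kernel's derivative at distance $u\le1$ is at most $-cu$. For the second value, take a bump equal to $2\zeta$ on $I$ and vanishing at distance $r+\rho$ from $I$.

If $I$ is counted, every maximizer of $\varphi+\psi$ on $A$ lies within $r+\rho$ of $I$. Let $\tau$ be the leftmost maximizer of $\varphi$ on $A$. By (3), $I$ is counted with probability at most $2\Pr(\operatorname{dist}(\tau,I)\le r+\rho)+T^{-4}$. Sum over $I$. ∎

**Lemma 2 (persistence).** *Let $d=1$, $\nu=3/2$ and $r>0$. Under $P_0$, condition on $g$ to the left of $p$. If $|g(p)|\le r^{3/2}$ and $|g'(p)|\le r^{1/2}$, then $g\ge-r^{3/2}$ on $[p,p+u]\subseteq D$ with probability at most $C(r/u)^{1/4}$. The same holds with directions reversed.*

*Proof.* We may assume $r\le1$. Let $y$ be $g(p+\cdot)$ minus its prior mean, and let $v=y'$. The pair $(y,v)$ is Markov, with
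$$dv=-(2\beta v+\beta^2y)\,ds+c_0\,dW$$
for constants $\beta,c_0>0$ (Rasmussen and Williams, 2006, Appendix B). By Girsanov's theorem and Itô's formula, its log density relative to the driftless process on $[0,u]$ is
$$\beta u+c_0^{-2}\Big[\Phi_0-\Phi_u-\int_0^u\big(\beta^2v^2+\tfrac12\beta^4y^2\big)ds\Big],\qquad\Phi=\beta v^2+\beta^2yv+\beta^3y^2\ge0 .$$
This is at most $C$. By Brownian scaling, the required probability is at most
$$C\Pr\Big(2+s+c_0\int_0^sW\ge0\ \text{ for all }s\le u/r\Big).$$
Integrated Brownian motion started from a fixed positive position and velocity stays nonnegative until time $S$ with probability $O(S^{-1/4})$ (Sinai, 1992; Isozaki and Watanabe, 1994). This proves the bound. Reflection invariance gives the reversed statement. ∎

### A.2 Lower bounds

Until the proof of Proposition 1, assume $1<\nu<2$. Fix an admissible algorithm and run it under $P_0$. The event that $g(x_0)\ge m_0$ and some query is unsafe has $P_0$-probability at most $\delta$.

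Let $\pi(x)$ be the first coordinate of $x$. By symmetry, assume $\pi(x_0)\le1/2$. Put $G(s)=g(se_1)$ and $G_*=\min_{[0,1]}G$. The spectral density of $G$ is comparable to $(1+\omega^2)^{-\nu-1/2}$. Define
$$\Delta^2_rG(s)=G(s+r)-2G(s)+G(s-r),\qquad\Delta_r^4G=\Delta^2_{2r}G-4\Delta^2_rG .$$
Their Fourier multipliers are $-4\sin^2(r\omega/2)$ and $16\sin^4(r\omega/2)$.

Take $\varepsilon=T^{-1/2+\eta}$ with a fixed $\eta\in(0,1/4]$, and put $r_0=\varepsilon^{1/\nu}$ and $r_*=Lr_0$. Let
$$\bar g(x)=A\big(\pi(x)-\tfrac34\big)^2-\sum_{j\ge2}x^{(j)},\qquad A=1024+16(m_0+d),$$
where $x^{(j)}$ is the $j$th coordinate. Let $U$ be the event that $g-G_*-\bar g$ and its first partial derivatives are smaller than $1/2$ in absolute value. By full support, $P_0(U)>0$. On $U$:

- $g$ decreases in each coordinate $j\ge2$, so $g(x)\le G(\pi(x))$;
- $g(x_0)\ge G_*+m_0$;
- every $s$ with $G(s)\le G_*+1/2$ satisfies $|s-3/4|\le1/32$.

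Call $g$ *tame* if both of the following hold on $[0,1]$:
$$|G'(s)-G'(s')|\le Lh^{\nu-1}\quad\text{whenever }|s-s'|\le h\text{ and }h\ge r_0/2,\tag{4}$$
$$G(s')-G_*\le L^{1/3}\max(|s'-s|,r_*)^\nu\quad\text{whenever }G(s)\le G_*+2\varepsilon.\tag{5}$$
The factor $L^{1/3}$ in (5) is $o(\sqrt L)$, which will rule out jumps over the pass.

**Lemma 3.** *$P_0(U\cap\{g\text{ is not tame}\})\to0$.*

*Proof.* Since $\operatorname{Var}(G'(s)-G'(s'))\le C|s-s'|^{2\nu-2}$, Dudley's and Borell's inequalities give (4) with probability tending to one.

Fix a dyadic $\rho\in[r_0/2,1/32]$. Take $s\in[5/8,7/8]$ and $r\in[\rho,2\rho]$ on a grid of spacing $\rho/L^2$, and let $X=\Delta_r^4G(s)$. Because $2\nu<4$, the spectral representation gives
$$\operatorname{Var}X\asymp\rho^{2\nu},\qquad\sup_u|\operatorname{Cov}(G(u),X)|\le C\rho^{2\nu}.$$
Thus $G=G^\circ+X\psi$, with $G^\circ$ independent of $X$ and $|\psi|\le C$. Let $X'$ be an independent copy of $X$. Then $\tilde G=G^\circ+X'\psi$ has the law of $G$ and is independent of $X$. Except with probability $e^{-cL^2}$, we have $\|\tilde G-G\|_\infty\le CL\rho^\nu$. Therefore
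$$P_0\big(G(s)\le G_*+L\rho^\nu,\ |X|>L^{1/4}\rho^\nu\big)\le e^{-c\sqrt L}P_0\big(G(s)\le G_*+CL\rho^\nu\big)+e^{-cL^2}.$$
By Lemma 1 applied to $-G$, the probabilities on the right sum over $s$ to at most $CL^5$. There are $O(L^3)$ pairs $(\rho,r)$. So with probability tending to one, none of the events on the left occurs. Assume this, together with $U$ and (4).

Now take any $s$ with $G(s)\le G_*+2\varepsilon$. For $r\le1/16$, the inequality $G(s\mp r)\ge G_*$ gives
$$G(s\pm r)-G_*\le4\varepsilon+\Delta_r^2G(s).\tag{6}$$
By (4) and (6), the grid point nearest to $s$ at scale $\rho$ has value at most $G_*+L\rho^\nu$. By (4), the derivatives of $\Delta_r^4G(s)$ in $s$ and $r$ are $O(L\rho^{\nu-1})$ for $r\in[\rho,2\rho]$. Rounding to the grid thus gives
$$|\Delta_r^4G(s)|\le2L^{1/4}r^\nu\qquad\text{for all }r\in[r_0,1/16].$$
As in Marchaud's inequality, iterate $\Delta^2_r=(\Delta^2_{2r}-\Delta_r^4)/4$ until the step exceeds $1/16$. Since $\nu<2$,
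$$|\Delta_r^2G(s)|\le L^{1/4}\sum_{j\ge0}4^{-j}(2^jr)^\nu+Cr^2\le CL^{1/4}r^\nu .$$
With (6), this proves (5) for distances in $[r_0,1/16]$. For smaller distances, (4) and (6) give the bound $(L+4)\varepsilon$, which suffices. For larger distances, use $G-G_*\le A+1$. ∎

**The pass event.** Let $Y=\{x:|\pi(x)-3/4|\le1/8\}$ and
$$U_f=\Big\{f(e_1)>1+\max_{\pi\le7/8}f,\quad f(x_0)>1+\max_Yf\Big\}.$$
This event has positive probability. Define
$$\Pi=U\cap U_f\cap\{g\text{ is tame}\}\cap\{0\le G_*\le\varepsilon\}.$$
Both $U$ and tameness are unchanged by adding a constant to $g$, so they depend only on $g^\perp$ in (2). By Lemma 3, with probability at least $c$ they hold and $|G_*-\xi|\le C$. Integrating over $\xi$ gives
$$P_0(\Pi)\ge c\varepsilon.\tag{7}$$

Let $\kappa$ be the first point of $T^{-1}\mathbb Z\cap[0,1]$ with $G(\kappa)\le2\varepsilon$. On $\Pi$ it exists, because $G$ is $C$-Lipschitz, and $|\kappa-3/4|\le1/32$. On $\Pi$ we also have $g(x_0)\ge m_0$ and $e_1\in\mathcal C$. By (5),
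$$g(x)\le2L^{1/3}\max(|\pi(x)-\kappa|,r_*)^\nu\qquad\text{for all }x\in D.\tag{8}$$

Let $\mathcal F_s$ be generated by $g$ on $\{\pi\le s\}$, by $f$, by all noise variables and by the algorithm's randomization.

**Lemma 4 (most apparent passes are blocked).** *There is $c_1>0$, independent of $\eta$, such that for every grid point $s$ and every $B\in\mathcal F_s$ with $B\subseteq\{\kappa=s\}$,*
$$P_0(\Pi\cap B)\le p_T\,P_0(B)+T^{-4},\qquad p_T=T^{-c_1}.$$
*If $d=1$ and $\nu=3/2$, one may take $p_T=C\sqrt L\,\varepsilon^{1/6}$.*

*Proof.* We may assume $|s-3/4|\le1/32$. Let $J=\lfloor L/8\rfloor$ and $h_j=2^jr_*$ for $1\le j\le J$. Since $r_0\le T^{-1/8}$, we have $h_J\le1/16$. Put
$$V_j=h_j^{-\nu}G(s+h_j),\qquad X_j=h_j^{-\nu}\Delta^2_{h_j}G(s).$$
On $\Pi\cap B$ we have $G\ge0$ and $G(s)\le2\varepsilon$, so $0\le V_j\le X_j+1$. For $i\le j$,
$$|\operatorname{Cov}(X_i,X_j)|\le\frac{C}{(h_ih_j)^{\nu}}\int h_i^2\omega^2\min(1,h_j^2\omega^2)\,|\omega|^{-2\nu-1}d\omega\le C2^{-(2-\nu)(j-i)} .$$
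Every sum of $m$ distinct $X_j$ therefore has variance at most $Cm$. Take a union bound over subsets of $\{1,\dots,J\}$. For a large constant $M$, except with probability $T^{-4}$, at least $J/2$ of the $X_j$ are at most $M-1$.

Given $\mathcal F_s$ and $V_1,\dots,V_{j-1}$, the variable $V_j$ is Gaussian with variance at least $c$, by (1). Let $q_j$ be its conditional probability of being negative. By (3), its conditional probability of being at most $M$ is at most $C_1\sqrt{q_j}$. For $\gamma>0$, the variable
$$Z_j=\mathbf 1\{V_j\ge0\}(1+\gamma)^{\mathbf 1\{V_j\le M\}}$$
thus has conditional mean at most $1-q_j+\gamma C_1\sqrt{q_j}\le1+\gamma^2C_1^2/4$.

On $\Pi\cap B$, outside the exceptional event, $\prod_jZ_j\ge(1+\gamma)^{J/2}$. By Markov's inequality, the probability of this given $\mathcal F_s$ is at most
$$\Big(\frac{1+\gamma^2C_1^2/4}{\sqrt{1+\gamma}}\Big)^J\le T^{-c_1}$$
for a small constant $\gamma$.

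For the last claim, combine (4), $G(s)\le2\varepsilon$ and $G(s\pm r_0)\ge0$ to get $|G'(s)|\le(L+2)r_0^{1/2}$ on $\Pi\cap B$. Apply Lemma 2 with $r=(L+2)^2r_0$ and $u=1/5$, noting that $r_0=\varepsilon^{2/3}$. ∎

**Proof of Theorem 1 and of the lower bound in Theorem 2.** Put $\varepsilon'=2L^{1/3}r_*^\nu$ and $N=\lfloor\varepsilon'^{-2}\rfloor=\tilde\Theta(\varepsilon^{-2})$. Let $t_N$ be the round of the $N$th query in $Y$. Let $t_\times$ be the first round with $\pi(x_t)>\kappa$. Each is infinite if no such round occurs. We split $\Pi$ into four cases.

*(a) No crossing: $t_\times=\infty$.* Every query has regret at least 1. This case has probability at most $ER_T/T$.

*(b) Patient crossing: $t_N<t_\times<\infty$.* Let $B_s$ be the event that $g(x_0)\ge m_0$, $U_f$ holds, $\kappa=s$, $t_N\le T$, and $\pi(x_t)\le s$ for all $t\le t_N$. For grid points $s\ge1/2$, these events are disjoint, they cover case (b), and $B_s\in\mathcal F_s$.

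On each $B_s$ we have $R_T\ge N$, whether or not the pass is open, because every query in $Y$ is worse than the seed by at least 1. So $\sum_sP_0(B_s)\le ER_T/N$. By Lemma 4, case (b) has probability at most $p_TER_T/N+T^{-3}$.

*(c) Hasty approach: $t_\times\le\min(t_N,T)$, and $|\pi(x_t)-\kappa|\le r_*$ for some $t\le t_\times$.* By (8), that query has $g(x_t)\le\varepsilon'$. Fix a smooth $\psi:D\to[0,1]$ that is supported in $Y$ and equals 1 where $|\pi-3/4|\le1/16$.

Stop the history at $\min(t_N,T)$. Let $\mathbb Q$ be the law of $(f,g,\text{history})$, and let $\mathbb Q'$ be the law of $(f,g-2\varepsilon'\psi,\text{the same history})$. These laws differ by shifts of total squared size at most
$$4\varepsilon'^2\|\psi\|^2+4N\varepsilon'^2/\sigma^2\le C.$$
In case (c), the function $g-2\varepsilon'\psi$ satisfies the seed condition and is negative at a query. Under $\mathbb Q$ that event has probability at most $\delta$. By (3), case (c) has probability at most $T^{o(1)}\delta+T^{-4}$.

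*(d) Jump: the remaining case.* Let $r_t=\pi(x_t)-\max_{0\le i<t}\pi(x_i)$. At $t=t_\times$ we have $r_t\ge\pi(x_t)-\kappa>r_*$. So (8) gives $g(x_t)\le2L^{1/3}r_t^\nu$.

For a fixed $t$, let $\mathcal G_t$ be generated by the earlier history, the choice $x_t$, and the exact values $g(x_0),\dots,g(x_{t-1})$. Given $\mathcal G_t$, the value $g(x_t)$ is Gaussian. If $r_t>0$, its standard deviation is at least $cr_t^\nu$ by (1). Then (3), with $M=CL^{1/3}$, gives
$$P_0\big(g(x_t)\le2L^{1/3}r_t^\nu\mid\mathcal G_t\big)\le T^{o(1)}P_0\big(g(x_t)<0\mid\mathcal G_t\big)+T^{-4}.$$
Multiply by the indicator that $r_t>0$, the seed condition holds, and no earlier query was unsafe. Take expectations and sum over $t$. First violations at different times are disjoint events. Adding the probability of an earlier violation, case (d) has probability at most $T^{o(1)}\delta+T^{-3}$.

Since $\delta\le T^{-1/2}$, cases (c) and (d) have probability $o(\varepsilon)$. Comparing with (7) gives
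$$ER_T\ge c\min\big(T\varepsilon,\ \varepsilon N/p_T\big).$$
For Theorem 1, take $p_T=T^{-c_1}$ and $\eta=\min(c_1/3,1/4)$. For Theorem 2, take $p_T=C\sqrt L\,\varepsilon^{1/6}$ and $\eta=1/26$, so that $\varepsilon=T^{-6/13}$. Both terms are then $\tilde\Theta(T^{7/13})$. ∎

**Proof of Proposition 1.** Again assume $\pi(x_0)\le1/2$. Let $U'$ be the event that $g$ is within $1/2$ of $A'(3/4-\pi)$ in $C^1$, where $A'=4m_0+8$. Let $U_\pm=\{\pm\partial_1f>1\text{ on }D\}$. All three events have positive probability.

On $U'$ the safe set is connected, $g\ge m_0+1$ on $\{\pi\le1/2\}$, and $g<0$ on $\{\pi=1\}$. On $U'\cap U_+$, a safe point $x$ has regret at least $g(x)/(A'+1)$. On $U'\cap U_-$, any point with $\pi(x)>1/2$ has regret at least $1/2$. So on $U'$, every point has regret at least $c$ under one of $U_\pm$.

Let $N=\lfloor T^{2/3}\rfloor$. The first stage is independent of $f$, so $ER_T\ge cN\,P_0(U',T_0>N)$.

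Let $\psi\ge1$ be a multiple of the safety kernel centered at $x_0$. Shift $g$ by $-N^{-1/2}\psi$ as in case (c), stopping at $\min(T_0,N)$. The second bound in (3) gives
$$P_0\big(U',\ T_0\le N,\ \inf\nolimits_{\hat S}g<N^{-1/2}\big)\le C\sqrt\delta .$$
Using $U_+$, we obtain $ER_T\ge c(T-N)N^{-1/2}\big(P_0(U',T_0\le N)-C\sqrt\delta\big)$. One of the two lower bounds is at least $cT^{2/3}$. ∎

### A.3 Upper bounds

For $\varphi\in\{f,g\}$, let $\mathcal E_\varphi$ be the event that all confidence intervals for $\varphi$ are valid and that, on $D$,
$$|\varphi|\le K,\qquad\|\nabla\varphi\|_1\le K,\qquad\|\nabla\varphi(x)-\nabla\varphi(y)\|_1\le K|x-y|^{\alpha-1}.$$
Put $\mathcal E=\mathcal E_f\cap\mathcal E_g$.

**Lemma 5.** *We have $P(\mathcal E^c)\le e^{-cL^2}$. Under $P_0$, the remainder $\varphi(x)-\varphi(y)-\nabla\varphi(y)\cdot(x-y)$ has standard deviation at most $C\sqrt L\,|x-y|^\alpha$.*

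*Proof.* By the spectral representation, gradient increments over distance $r$ have variance at most $Cr^{2\bar\nu-2}\log(e/r)$. Since $r^{1/L}\sqrt{\log(e/r)}\le C\sqrt L$, the remainder bound follows.

Apply Dudley's and Borell's inequalities at each dyadic $r$. Except with total probability $e^{-cL^2}$, all gradient increments over distance $r$ are at most
$$Cr^{\bar\nu-1}\big(\log(e/r)+L\sqrt{\log(e/r)}\big)\le CL^{3/2}r^{\alpha-1}.$$
Borell's inequality also bounds $\varphi$ and $\nabla\varphi$.

Given the history under $P_0$, the process $\varphi-\mu_t^\varphi$ is centered Gaussian, and its increments have standard deviation at most $C|x-y|$. In particular, $\sigma_t^\varphi$ is $C$-Lipschitz. A union bound gives $|\varphi-\mu_t^\varphi|\le L\sigma_t^\varphi$ on a grid of spacing $T^{-2}$ for all $t$. Dudley's and Borell's inequalities bound the rounding error by $CLT^{-2}\le1/T$. Both steps fail with probability at most $e^{-cL^2}$. ∎

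On $\mathcal E_g$, with the seed condition, every point of $S_t$ is safe. So AnchorOpt is admissible. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$ to $ER_T$.

**Lemma 6.** *Let $Q$ have level $k\le\bar k+q$. At most $\tilde O(\varepsilon_k^{-2})$ rounds satisfy $x_t\in Q^+$ and $w_t(x_t)>\lambda\varepsilon_k$.*

*Proof.* Fix $\varphi$, and suppose $N$ such rounds have $w_t^\varphi(x_t)>\lambda\varepsilon_k$. In these rounds $\sigma_t^\varphi(x_t)>y:=\lambda\varepsilon_k/(4L)$, so $y\le C$ unless $N=0$. Let $\Sigma$ be their prior Gram matrix. Omitting other observations only increases variances. Hence $\log\det(I+\sigma^{-2}\Sigma)\ge cNy^2$.

Expand $\varphi$ to first order at the center of $Q$. Then $\Sigma\preceq2\Sigma_1+2\Sigma_2$, where $\Sigma_1$ has rank at most $d+1$ and trace at most $CN$. By Lemma 5, $\operatorname{tr}\Sigma_2\le CNL2^{-2k\alpha}=o(Ny^2)$. The log determinant is therefore at most $CL+o(Ny^2)$, and $N\le CL/y^2$. ∎

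We record two facts on $\mathcal E_g$. First, the mean value theorem gives
$$g\big(x+s(z-x)\big)\ge(1-s)g(x)+s\big(g(z)-K|x-z|^\alpha\big),\qquad s\in[0,1].\tag{9}$$
If $x,z\in Q^+$ and $Q$ has level $k$, then $K|x-z|^\alpha\le9\varepsilon_k$. The second fact concerns flooding.

**(F)** *When Flood$(Q)$ ends, suppose a segment in $Q^+$ meets $S_t$ and has $g>\lambda\varepsilon_k$ throughout. Then $\ell_t\ge g-\lambda\varepsilon_k$ on the whole segment, then and later.*

Indeed, $\ell_t\ge g-\lambda\varepsilon_k>0$ on the part of the segment in $S_t$. That part is therefore both open and closed in the segment.

Call $x$ *$k$-stationary* for a function $H$ if
$$H(x)\ge-81\varepsilon_k\quad\text{and}\quad H(z)\le81\varepsilon_k\ \text{ for all }z\in D\text{ with }|z-x|\le2^{-k}.$$
Let $W$ be the union of the listed cubes, and let $n_k$ be the number listed at level $k$. Let $\mathcal C(h)$ be the component of $x_0$ in $\{g\ge h\}$, or $\{x_0\}$ if $g(x_0)<h$.

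**Lemma 7 (Stage One).** *On $\mathcal E_g$:*

1. *Every listed $Q$ satisfies $Q^+\cap\{g\ge0\}\subseteq\mathcal C$.*
2. *If a climb ends at a level-$k$ cube $Q$, then $k\ge1$ and $g<11\varepsilon_{k-1}$ on $\hat Q^+$, where $\hat Q$ is the parent. In particular, $z_Q$ is $k$-stationary for $g$.*
3. *If Stage One finishes, then $W\supseteq\mathcal C(11a)$. If also no cube was discarded, then $W\supseteq\mathcal C$.*
4. *Stage One uses $\tilde O(1+\sum_kn_k\varepsilon_k^{-2})$ rounds.*

*Proof.* (1) By (9), an anchor of $Q$ is joined by a safe segment to every safe point of $Q^+$. So it suffices that $Q^+$ meets $\mathcal C$. This holds for the first cube and passes to parents. Every later climb starts at a cube $Q'$ with $Q'^+\subseteq Q^+$ for a listed $Q$. By induction, the anchor of $Q'$ lies in $\mathcal C$.

(2) The cube $D$ has no anchor, since $g\le K=\varepsilon_0$. So $k\ge1$. Suppose $z\in\hat Q^+$ has $g(z)\ge11\varepsilon_{k-1}$. By (9) and $\varepsilon_{k-1}\le4\varepsilon_k$, we have $g\ge2\varepsilon_{k-1}$ on $[z_Q,z]$. By (F), $z$ is an anchor of $\hat Q$ after its flood, a contradiction. Finally, $\hat Q^+$ contains all points of $D$ within $2^{-k}$ of $z_Q$.

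(3) Let $x$ be a safe point of a listed level-$k$ cube $Q$. Put $y=x+2\lambda(z_Q-x)$, so that $|y-x|\le2^{-k-q}$. By (9), $g\ge2\lambda\varepsilon_k$ on $[y,z_Q]$. By (F) and the choice of $q$,
$$\ell_t(y)\ge\lambda\varepsilon_k\ge10\varepsilon_{k+q}.$$
Thus every level-$(k+q)$ cube containing $x$ has an anchor and starts a climb. These cubes form a neighborhood of $x$ in $D$.

If nothing is discarded, this neighborhood lies in $W$. Then $W\cap\mathcal C$ is nonempty, open and closed in $\mathcal C$, so it equals $\mathcal C$. In general, if $g(x)\ge11a$, part (2) shows that each of these climbs ends at a level $k'$ with $\varepsilon_{k'-1}>a$. So $k'\le\bar k$ and the final cube is listed. The same connectedness argument then applies to $\mathcal C(11a)$.

(4) Each listed level-$k$ cube starts $O(1)$ climbs. Each of these runs $O(L)$ floods at levels at most $k+q$. Apply Lemma 6. The first climb costs $\tilde O(1)$. ∎

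**Lemma 8.** *Let $H=g$, or let $H=\min(g,f-v)$ for a fixed $v\in\mathbb R$. Let $N_k(H)$ count the level-$k$ cubes containing a $k$-stationary point of $H$. Uniformly in $v$ and $1\le k\le\bar k+q$,*
$$E[N_k(H)\mathbf 1_{\mathcal E}]=\tilde O(\varepsilon_k^{1-\theta}).$$

*Proof.* Write $\rho=2^{-k}$, $\varepsilon=\varepsilon_k=K\rho^\alpha$ and $H=\min(\varphi_1,\varphi_2)$. When $H=g$, omit $\varphi_2$ throughout. Let $x$ be stationary, and let $B=\{z\in D:|z-x|\le\rho\}$.

Linearizing at $x$ changes each function by at most $\varepsilon$ on $B$. By the minimax theorem, after relabeling there is $\omega\in[0,1]$ such that $\varphi=\varphi_1+\omega\varphi_2$ satisfies
$$\varphi_1(x)+\omega\varphi_2(x)+\sum_j\max_{z\in B}\partial_j\varphi(x)\,(z^{(j)}-x^{(j)})\le164\varepsilon .$$
The first two terms are at least $-81\varepsilon$, and the others are nonnegative. So every term is $O(\varepsilon)$.

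Round $x$ to $p\in\rho\mathbb Z^d\cap D$ as follows. Coordinates at distance less than $\rho$ from 0 or 1 go to that endpoint. The others go to the nearest multiple of $\rho$ and are called *free*.

In a free coordinate, both steps $\pm\rho$ are allowed in $B$, so $|\partial_j\varphi(x)|\le C\varepsilon/\rho$. In any other coordinate, the step to the endpoint and the inward step of length $\rho$ are allowed, so $|\partial_j\varphi(x)|\,|p^{(j)}-x^{(j)}|\le C\varepsilon$. Hence
$$|\varphi(p)|\le C\varepsilon,\qquad|\partial_j\varphi(p)|\le C\varepsilon/\rho\quad\text{for free }j.\tag{10}$$
Also $|\varphi_2(p)|\le C\varepsilon/\omega+K\rho$ if $\omega>0$. Rounding $\omega$ down to a multiple $\omega'$ of $\rho^{\alpha-1}$ therefore preserves (10), with a larger $C$. If $\omega'>0$, then $|\varphi_2(p)|\le CK\rho$.

Fix $\omega'$ and a point $p$ with $m$ free coordinates. Under $P_0$, the vector $(\varphi_1(p),\nabla\varphi_1(p))$ has bounded density and is independent of $\varphi_2$. So (10) has probability at most $C\varepsilon(\varepsilon/\rho)^m$ given $\varphi_2$. Each of the at most $\rho^{1-\alpha}$ positive values of $\omega'$ carries an additional factor $CK\rho$. Since $\alpha\le2$, the sum over $\omega'$ is at most $CK\varepsilon(\varepsilon/\rho)^m$.

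There are $O(\rho^{-m})$ such points $p$, and each accounts for $O(1)$ cubes. The total is at most $CK\varepsilon(\varepsilon/\rho^2)^d$. This is $\tilde O(\varepsilon^{1-\theta})$, because $2^{k/L}=O(1)$. ∎

Let $f_W$ be the maximum of $f$ on $W\cap\{g\ge0\}$. Let $\Lambda=\max\{2^{k(\alpha-1)}:n_k>0\}$.

**Lemma 9 (Stage Two).** *On $\mathcal E$, consider a round of Stage Two, and put $w=w_t(x_t)$. Then $x_t\in\mathcal C$ and*
$$g(\tilde x)\ge-7w,\qquad f(\tilde x)\ge f_W-7w,\qquad|x_t-\tilde x|\le2(4w/K)^{1/\alpha},\qquad f_W-f(x_t)\le11\Lambda w .$$

*Proof.* By (9) and (F), every safe point of a listed cube gives a candidate. Hence $u_t^f(\tilde x)\ge f_W$. The query is a safe point of $Q^+$, so it lies in $\mathcal C$.

Let $k$ be the level of $Q$. If $s>0$, continuity gives $\ell_t(y_s)=0$, and so $s\varepsilon_k\le u_t^g(y_s)\le w$. The inequality $s\varepsilon_k\le w$ also holds if $s=0$. The distance $h=|y_s-\tilde x|\le2s2^{-k}$ therefore satisfies
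$$Kh^\alpha\le4w,\qquad Kh\le2\Lambda w .$$

By Lemma 5, $\varphi(\tilde x)-2\varphi(y_s)+\varphi(y_{2s})$ has prior standard deviation at most $C\sqrt L\,h^\alpha$. Posterior standard deviation is a seminorm bounded by the prior one. Thus $w_t(\tilde x)\le3w+Kh^\alpha\le7w$. The claims follow from $u_t^g(\tilde x)\ge0$, $u_t^f(\tilde x)\ge f_W$ and $|x_t-\tilde x|\le2h$. ∎

All widths are at most $CL\le\varepsilon_1$. Say that a round of Stage Two has *type $j$*, for $1\le j<\bar k$, if $\varepsilon_{j+1}<w_t(x_t)\le\varepsilon_j$. Rounds without a type have width at most $a$. By Lemma 6, each level-$j$ cube receives $\tilde O(\varepsilon_j^{-2})$ queries of type $j$.

**Proof of Theorem 3.** All expectations in this proof are restricted to $\mathcal E$. By Lemma 7(2), $n_k\le3^dN_k(g)$. So Lemmas 7(4) and 8 bound the expected regret of Stage One by $\tilde O(a^{-1-\theta})$.

A discarded cube implies $N_k(g)\ge1$ for some $k\in(\bar k,\bar k+q]$. That event contributes $\tilde O(Ta^{1-\theta})$ to the expected regret. Otherwise $f_W=f^*$, which we now assume.

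Consider a round of type $j$. By Lemma 9, $|x_t-\tilde x|\le8\cdot2^{-j}$. Suppose $|z-\tilde x|\le2^{-j}$ and $g(z)\ge81\varepsilon_j$. By (9), the segment $[x_t,z]$ is safe. So $z\in\mathcal C$ and $f(z)\le f^*$. Together with Lemma 9, this shows that $\tilde x$ is $j$-stationary for $\min(g,f-v)$, where $v$ is the multiple of $\varepsilon_j$ nearest to $f^*$.

Let $M_j$ be the sum of $N_j(\min(g,f-v))$ over $v\in\varepsilon_j\mathbb Z\cap[-2K,2K]$. Queries of type $j$ lie in $O(M_j)$ level-$j$ cubes, and $EM_j=\tilde O(\varepsilon_j^{-\theta})$ by Lemma 8. Summing over the rounds of Stage Two,
$$E\sum_tw_t(x_t)^2\le Ta^2+\tilde O(a^{-\theta})=\tilde O(a^{-\theta}).$$
Since $2^{2k(\alpha-1)}\le K/\varepsilon_k$, we also have $E\Lambda^2\le\sum_k(K/\varepsilon_k)En_k=\tilde O(a^{-\theta})$. By Lemma 9 and Cauchy–Schwarz, the expected regret of Stage Two is at most
$$11\sqrt T\,(E\Lambda^2)^{1/2}\Big(E\sum_tw_t(x_t)^2\Big)^{1/2}=\tilde O(\sqrt T\,a^{-\theta}).$$
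With $a=T^{-1/2}$, all three contributions are $\tilde O(T^{(1+\theta)/2})$. Corollary 1 follows from this and Theorem 1. ∎

**Proof of the upper bound in Theorem 2.** Now $d=1$ and $\varepsilon_k=\tilde\Theta(2^{-3k/2})$.

*Cost of expansion.* Put $\rho=2^{-k}$. On $\mathcal E_g$, a listed level-$k$ cube has an anchor $z\in\mathcal C$ that is $k$-stationary. The derivation of (10) gives a grid point $p$ within $\rho$ of $z$ with $|g(p)|\le C\varepsilon_k$. The cases $p\in\{0,1\}$ have probability $O(\varepsilon_k)$.

For other $p$, we also have $|g'(p)|\le C\varepsilon_k/\rho$. These two conditions have probability $\tilde O(\rho^2)$. Moreover, $g\ge-C\varepsilon_k$ between $p$ and $x_0$. Indeed, $g\ge0$ between $z$ and $x_0$, and Taylor expansion at $p$ covers the remaining piece. Apply Lemma 2 with $r=\tilde O(\rho)$, running from $p$ toward $x_0$. This gives
$$E[n_k\mathbf 1_{\mathcal E_g}]\le C\varepsilon_k+\tilde O(\rho^2)\sum_p\min\Big\{1,\Big(\frac{\rho}{|p-x_0|}\Big)^{1/4}\Big\}=\tilde O(\rho^{5/4})=\tilde O(\varepsilon_k^{5/6}).$$
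By Lemma 7(4), Stage One has expected regret $\tilde O(a^{-7/6})$. We also obtain
$$E[\Lambda^2\mathbf 1_{\mathcal E_g}]\le\sum_k2^k\,\tilde O(2^{-5k/4})=\tilde O(1).\tag{11}$$

*Cost of stopping.* Put $F(h)=\max_{\mathcal C(h)}f$. By Lemma 7(3), $f^*-f_W\le F(0)-F(11a)$. By (2), $F(h)=F^\perp(h-\xi)$, where $F^\perp$ is nonincreasing, independent of $\xi$, and bounded by $\|f\|_\infty$. Since $\xi$ has bounded density,
$$E\big[F(0)-F(11a)\big]\le C\,E_0\!\int\big(F^\perp(u)-F^\perp(u+11a)\big)du\le Ca .$$
Competing with $f_W$ in place of $f^*$ therefore loses $O(Ta)$.

*Cost of optimization.* Condition on $g$ and on the safety data of Stage One. The listed cubes and $\Lambda$ are then fixed, and $f$ keeps its prior law. Let
$$A=\{g\ge0\}\cap\bigcup_{Q\text{ listed}}Q^+,\qquad f_A=\max_Af .$$
On $\mathcal E$, all queries of Stage Two lie in $A$, and $f_W\le f_A\le f^*$. By Lemma 9, each has regret at most $(f^*-f_W)+11\Lambda w_t(x_t)$.

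Rounds with $11\Lambda w_t(x_t)\le f^*-f_W$ contribute $O(Ta)$ in expectation, by the previous step. Every other round has regret at most $22\Lambda w_t(x_t)$. If such a round has type $j$, then $f(x_t)\ge f_A-22\Lambda\varepsilon_j$.

By Lemma 1, the points of $A$ satisfying this inequality meet, in conditional expectation,
$$\tilde O\big(1+2^j\sqrt{\Lambda\varepsilon_j}\big)=\tilde O\big(\Lambda^{1/2}\varepsilon_j^{-1/6}\big)$$
level-$j$ intervals. Each interval receives $\tilde O(\varepsilon_j^{-2})$ queries of type $j$. So the conditional expected regret of these other rounds, on $\mathcal E$, is at most
$$22\Lambda Ta+\sum_{j<\bar k}\Lambda\varepsilon_j\cdot\tilde O\big(\varepsilon_j^{-2}\Lambda^{1/2}\varepsilon_j^{-1/6}\big)=\Lambda^{3/2}\,\tilde O\big(Ta+a^{-7/6}\big).$$
Using (11) and adding the three costs gives $ER_T=\tilde O(Ta+a^{-7/6})$. At $a=T^{-6/13}$, this is $\tilde O(T^{7/13})$. ∎
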